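# Estimating an Additive Component in the Presence of Any Number of Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chèze, Poggi and Portier proved a multivariate central limit theorem, at the one-dimensional rate, for the component $f$ of the model $Z=f(X)+g(Y)+\varepsilon$. Their covariates are stationary, and the smoothness they need grows with the dimension. Using a different estimator, we extend this conclusion to models with a further term $\gamma(T)$, where $T$ collects any number of non-cointegrated stochastic trends. The function $\gamma$ need be neither additive nor continuous: it is the sum of a bounded measurable function and a function with bounded derivatives of a fixed order. The variable $X$ is stationary or, when $Y$ is absent, a random walk. The noise is independent of the covariates, whose law satisfies some density conditions. When the bounded parts of $\gamma$ are uniformly continuous, we also show that, for a given law of the covariates, oracle efficiency is attainable if and only if each group of interacting trends is recurrent. For centred random walks with finite variance, this means interactions of order at most two.

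**Keywords:** Additive models; Integrated covariates; Multivariate central limit theorem; Oracle efficiency; Recurrence

**AMS subject classification:** 62G08, 62G20, 62M10, 60G50

## 1. Introduction

Consider the regression model

$$Z_t=f(X_t)+g(Y_t)+\gamma(T_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $X_t$ is real, $Y_t\in\mathbb R^{d_0}$ is stationary, and $T_t\in\mathbb R^{d_1}$ is a vector of stochastic trends. That is, $T_0=0$ and the increments $\Delta T_t=T_t-T_{t-1}$ are stationary. Either $d_0$ or $d_1$ may be zero. We want to estimate $f$, which is identified up to a constant.

Without the term $\gamma$, this is the model of (Chèze et al., 2003). Their main result, Theorem 4.2, states that a marginal integration estimator with bandwidth $h$ is asymptotically normal at rate $\sqrt{nh}$, with independent limits at distinct points. The covariates must be stationary and geometrically $\beta$-mixing, and the bandwidth conditions force $g$ to have more derivatives than arguments. The method begins by estimating the regression surface on a fixed compact set. This is impossible with three or more random walks among the covariates, since only finitely many observations ever fall in such a set.

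Related work falls into three groups.

For stationary covariates, one component can be estimated as accurately as if the others were known. This oracle property is established in (Linton, 1997; Fan et al., 1998; Mammen et al., 1999; Horowitz et al., 2006), and under mixing in (Wang and Yang, 2007). For independent data, (Wahl, 2014) obtains oracle risk bounds with a much rougher nuisance function.

For a single integrated regressor, (Karlsen et al., 2007; Wang and Phillips, 2009) prove limit theorems with effective sample size $\sqrt n$. Wang and Phillips also show that the wandering of the regressor removes endogeneity bias. Our argument exploits a related effect.

For additive models with nonstationary covariates, (Schienle, 2011) studies smooth backfitting when all pairs of covariates are recurrent, and (Dong and Linton, 2018) combine time, stationary and integrated regressors. These are the closest works we know. In them, each nonstationary covariate enters through its own smooth univariate function, which is estimated together with $f$.

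Here $\gamma$ may be a discontinuous function of all the trends at once, and it may be impossible to estimate consistently. We nevertheless obtain the one-dimensional rate and a multivariate central limit theorem for $f$, under a smoothness condition that does not involve $d_1$. We then determine when the oracle property survives. Three things are not covered: cointegration, interactions between $Y$ and $T$, and dependence between the noise and the covariates.

Section 2 constructs the estimator. Section 3 gives the central limit theorem and Section 4 the criterion for the oracle property. The proofs are in the appendices.

## 2. Blockwise estimators

### 2.1. Principle

Cut time into blocks of fixed length, and within each block project out the polynomials in $T_t$. What remains of $\gamma$ is bounded, but in general not small. However, as a function of the position of the trends at the start of the block, it is a high-order difference of bounded functions. This position has a widely spread law, so the remainder averages out and acts as an extra noise.

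Removing a nuisance function by differencing is an old idea (Yatchew, 1997), usually applied to observations so close that the remainder vanishes. We combine it with series least squares (Newey, 1997), followed by a smoothing of the undersmoothed fit as in (Horowitz et al., 2006).

### 2.2. Definition

Set $\ell=n$ if $X$ is stationary, and $\ell=\sqrt n$ if $X$ is a random walk. Fix a compact interval $I_0$ and normalize $f$ by $\int_{I_0}f=0$.

Let $\delta\ge1$ be an integer. Let $\mathcal S$ be a known family of nonempty subsets of $\{1,\dots,d_1\}$, which lists the groups of trends allowed to interact. It is nonempty when $d_1\geq1$. The choice $\mathcal S=\{\{1,\dots,d_1\}\}$ imposes no structure.

A *tuning* consists of a compact box $B=I\times\mathcal D\subset\mathbb R^{1+d_0}$ with $I\supset I_0$, two numbers $\rho,R>0$, and an integer $m>\binom{5\delta+d_1}{d_1}$.

For $1\le b\le n/m-1$, block $b$ consists of the times $bm+1,\dots,bm+m$. Bold letters denote vectors of values over a block: $\mathbf Z_b$, $\boldsymbol\varepsilon_b$, $\boldsymbol\gamma_b$, and $\mathbf u_b$ for a function $u(X_t,Y_t)$. Put $D_{b,j}=T_{bm+j}-T_{bm}$.

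For $S\in\mathcal S$, partition $\mathbb R^S$ into a grid of cubes of side $\rho$, one of them centred at $0$. Let $\mathcal V$ be the span of the functions $\pi(\tau_S)\mathbf 1\{\tau_S\in Q\}$, where $S\in\mathcal S$, $Q$ is one of the cubes, and $\pi$ is a polynomial of degree at most $5\delta$. Let $\Pi_b$ be the orthogonal projector of $\mathbb R^m$ onto $\{(\psi(D_{b,j}))_{j\le m}:\psi\in\mathcal V\}$.

Block $b$ is *kept* if all its $(X_t,Y_t)$ lie in $B$ and all $|D_{b,j}|\le R$. Set $M_b=\mathrm{Id}-\Pi_b$ for a kept block and $M_b=0$ otherwise. When $d_1=0$, take instead $m=1$ and $\Pi_b=0$.

Let $P=\lfloor\sqrt\ell/\log^2n\rfloor$. Let $\mathcal U$ be the space of functions $u_1(x)+u_2(y)$ on $B$, where $u_1$ and $u_2$ are piecewise polynomials of degree less than $\delta$. They are built on $P$ equal cells of $I$ and on $\lfloor P^{1/d_0}\rfloor^{d_0}$ equal cells of $\mathcal D$ respectively; if $d_0=0$, then $u_2$ is a constant. With $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$, define

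$$\widehat u\in\arg\min_{u\in\mathcal U}\sum_b|M_b(\mathbf Z_b-\mathbf u_b)|^2,\qquad \widehat f_n(x)=\Lambda_x(\widehat u),\tag{2.1}$$

where

$$\Lambda_x(u)=\int_I K_h(z-x)u_1(z)\,dz-\frac1{|I_0|}\int_{I_0}u_1(z)\,dz .$$

Writing $\kappa_t=K((X_t-x)/h)$, define the standard error

$$\widehat s_n(x)=\|K\|_2^2\;\frac{\Big(\sum_b\big[\boldsymbol\kappa_b^{\top}M_b(\mathbf Z_b-\widehat{\mathbf u}_b)\big]^2\Big)^{1/2}}{\sum_b|M_b\boldsymbol\kappa_b|^2}.\tag{2.2}$$

## 3. Asymptotic results

### 3.1. Model assumptions

**Assumptions [M].**

[M1] *The $\varepsilon_t$ are i.i.d., centred, with variance $\sigma^2\in(0,\infty)$, and independent of the covariates.*

[M2] *We have $\delta\ge\max(1,d_0)$, and $f$ and $g$ are of class $C^\delta$ with bounded derivatives of order $\delta$. Moreover*
$$\gamma(\tau)=\sum_{S\in\mathcal S}(\gamma_0^S+\gamma_1^S)(\tau_S),$$
*where $\gamma_0^S$ is bounded and measurable, and $\gamma_1^S$ is of class $C^\delta$ with bounded derivatives of order $\delta$.*

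The covariates satisfy one of the following two conditions.

[D1] *(Stationary $X$, $\ell=n$.) The process $(X_t,Y_t,\Delta T_t)$ is strictly stationary and geometrically $\beta$-mixing. If $d_1=0$, then $(X_t,Y_t)$ has a continuous density $p^{XY}$, positive on $B$. If $d_1\ge1$, then:*

* *(a) for every $k$, the vector $(X_t,Y_t,\Delta T_t)_{1\le t\le k}$ has a continuous positive density;*
* *(b) each coordinate of $(X_t,Y_t)$ has, given all other coordinates of the process at all times, a conditional density bounded by a fixed constant;*
* *(c) $\Delta T_t=\Delta'_t+\zeta'_t$, where the $\zeta'_t$ are i.i.d., independent of the process $(X,Y,\Delta')$, and have a density bounded away from zero on some ball.*

[D2] *(Integrated $X$, $\ell=\sqrt n$.) We have $d_0=0$, $d_1\ge1$ and $X_0=0$. The increments $(\Delta X_t,\Delta T_t)$ are i.i.d., with a density bounded away from zero near the origin. The variable $\Delta X_t$ is centred, and has finite variance and a bounded density.*

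For example, [D1] holds when $(X_t,Y_t,\Delta T_t)$ is a stable stationary Gaussian vector autoregression with nonsingular innovation covariance. Its spectral density is bounded below, so the process is the sum of a Gaussian white noise with scalar covariance and an independent process; this gives (b) and (c). Both conditions allow the trends to depend on $X$, to have drifts, and to have increments without moments.

### 3.2. Kernel and bandwidth

[K] *The kernel $K$ is Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int z^jK(z)\,dz=0$ for $1\le j<\delta$.*

[B] *The bandwidth $h=h_n$ satisfies $hP\to\infty$ and $\ell h^{2\delta+1}=O(1)$.*

Condition [B] allows $h\asymp\ell^{-1/(2\delta+1)}$ for every $\delta\geq1$.

### 3.3. The central limit theorem

**THEOREM 3.1.** *Assume [M], [K], [B], and either [D1] or [D2]. Fix a tuning and distinct interior points $x_1,\dots,x_q$ of $I$.*

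*1. For each $i$, $\widehat f_n(x_i)-f(x_i)=O_{\mathbb P}((\ell h)^{-1/2})$.*

*2. If $\ell h^{2\delta+1}\to0$, then $\sqrt{\ell h}\,\widehat s_n(x_i)$ and its inverse are bounded in probability, and*
$$\left(\frac{\widehat f_n(x_i)-f(x_i)}{\widehat s_n(x_i)}\right)_{1\le i\le q}\ \xrightarrow[n\to\infty]{\mathcal L}\ \mathcal N(0,\mathrm{Id}_q).$$

*3. If moreover $d_1=0$, then $nh\,\widehat s_n^{\,2}(x_i)$ tends in probability to $\sigma^2\|K\|_2^2\big/\int_{\mathcal D}p^{XY}(x_i,y)\,dy$.*

PROOF. See Appendix B.

**REMARK 3.1.** The case $d_1=0$ is the setting of Theorem 4.2 of (Chèze et al., 2003). Their variance is
$$v(x)=\sigma^2\|K\|_2^2\int \frac{(w(y)p^Y(y))^2}{p^{XY}(x,y)}\,dy,$$
for a weight $w$ with $\int wp^Y=1$. If $w$ is supported in $\mathcal D$, the Cauchy–Schwarz inequality shows that the variance in Part 3 is at most $v(x)$. We need no derivative of the density and only two moments of the noise. On the other hand, we fix the additive constant differently, require positivity of the density on a box, and exclude bandwidths of order $n^{-1/2}\log^2n$ or less. Variance reductions of this kind are classical. The new content of Theorem 3.1 is the case $d_1\ge1$.

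**REMARK 3.2.** For $d_1\geq1$, the rate $\ell^{-\delta/(2\delta+1)}$ cannot be improved uniformly in $f$, even when $g$ and $\gamma$ are known. Take Gaussian noise and $h=\ell^{-1/(2\delta+1)}$. Compare $f=0$ with $f=h^\delta\psi((\cdot-x)/h)$, where $\psi$ is smooth, compactly supported, equal to $1$ at $0$, and of integral zero on each half-line. By Lemma A.1, the Kullback divergence between the two laws is $O(\ell h^{2\delta+1})=O(1)$, so Le Cam's two-point bound applies.

## 4. A criterion for the oracle property

### 4.1. Principle

If $g$ and $\gamma$ were known, the stochastic error of the kernel estimator of $f(x)$ would be
$$\mathcal O_n(x)=\sum_{t\le n}\kappa_t\varepsilon_t\Big/\sum_{t\le n}\kappa_t .$$
We say that an estimator $\check f_n$ has the *oracle property* at $x$ if

$$\sqrt{\ell h}\,\big(\check f_n(x)-f(x)-\mathcal O_n(x)\big)\xrightarrow[n\to\infty]{\mathbb P}0.\tag{4.1}$$

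Under [D1] with $d_1\geq1$, this gives the optimal variance $\sigma^2\|K\|_2^2/p^X(x)$ discussed in Remark 4.5 of (Chèze et al., 2003).

The estimator (2.1) loses efficiency in two ways: through the remainder of $\gamma$, and through the dimensions removed by $\Pi_b$. Both losses are small if the trends return often to small cubes. Write $T^S$ for the trends indexed by $S$, and call $T^S$ *recurrent* if $\inf_{t\ge1}|T_t^S|=0$ almost surely.

### 4.2. The criterion

**THEOREM 4.1.** *Let $d_1\ge1$ and $x\in\mathbb R$. Assume [D1] or [D2], together with [K], [B] and $\ell h^{2\delta+1}\to0$.*

*1. Suppose that $T^S$ is recurrent for every $S\in\mathcal S$. Then there is a sequence of tunings for which $\widehat f_n$ satisfies (4.1) whenever [M] holds with uniformly continuous functions $\gamma_0^S$. This sequence may depend on the law of the covariates, but not on $f$, $g$, $\gamma$ or the law of the noise.*

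*2. Suppose that $T^S$ is not recurrent for some $S\in\mathcal S$. Let the noise be Gaussian and satisfy [M1], and let $f=g=0$. Then, for every sequence of estimators, (4.1) fails for some fixed $C^\infty$ function $\gamma$ of $\tau_S$ that is bounded together with each of its derivatives.*

PROOF. Part 1 is proved in Appendix C and Part 2 in Appendix D.

**REMARK 4.1.** A centred random walk whose steps have a density and finite variance is recurrent exactly in dimensions one and two (Chung and Fuchs, 1951). For such trends, in any number, the criterion reads $\max_{S\in\mathcal S}|S|\le2$. An interaction of three trends, or a single trend with a drift, destroys the oracle property. By Theorem 3.1, it affects neither the rate nor asymptotic normality.

**REMARK 4.2.** The tunings in Part 1 come from a diagonal argument and are not explicit. Theorem 3.1, in contrast, holds for every fixed tuning.

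## Appendix A.

This appendix collects the probabilistic tools. The tuning is fixed. Constants $c,C$ do not depend on $n$, and constants $C_0$ do not depend on the tuning either. Functions on $B$ are extended by zero, and $\|\cdot\|_p$ denotes Lebesgue norms. Set $\lambda_t=1$ under [D1] and $\lambda_t=t^{-1/2}$ under [D2], so that $\sum_{t\le n}\lambda_t\le2\ell$.

*Splitting.* Let $d_1\ge1$. A density bounded away from zero on a ball dominates $p_0\varphi$, where $p_0\in(0,1)$ and $\varphi$ is a product of univariate densities with smooth, compactly supported square roots. Apply this splitting (Nummelin, 1978) to $\zeta'_t$ under [D1], and to the increments under [D2]. We may then assume that

$$T_t=T'_t+\sum_{i\le t}\chi_i\zeta_i .\tag{A.1}$$

Here the $\chi_i$ are i.i.d. Bernoulli$(p_0)$. The $\zeta_i$ are i.i.d. with a density $\varphi$ of the above type, and are independent of $\mathcal X=\sigma(X,Y,T',\chi)$. The noise is independent of all these variables. Under [D2] we also have $X_t=X'_t+\sum_{i\le t}\chi_i\zeta_i^0$, with $\zeta^0$ of the same type and independent of $(X',T,\chi)$.

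For every multi-index $\alpha$ and every $k\ge1$,

$$\|\partial^\alpha\varphi^{*k}\|_1\le C_\alpha k^{-|\alpha|/2}.\tag{A.2}$$

Indeed, the score of a sum of $k$ i.i.d. variables is the conditional expectation of the average of their scores, and $\varphi$ has finite Fisher information. This proves the case $|\alpha|=1$. The general case follows by cutting the convolution into $|\alpha|$ nearly equal factors, small $k$ being trivial.

Let $\Omega_n\in\mathcal X$ be the event that every time interval in $[1,2n]$ of length $k\ge C_1\log n$ contains at least $p_0k/2$ indices with $\chi_i=1$. For $C_1$ large, Hoeffding's inequality gives $\mathbb P(\Omega_n)\to1$. If $d_1=0$, let $\Omega_n$ be the sure event.

*The block measure.* Under [D1], let $\omega_b$ be the values of $(X_t,Y_t,\Delta T_t)$ over block $b$. Let $\mu$ be the law of $\omega_b$, and $L$ the number of blocks.

Under [D2], let $\omega_b$ consist of $X_{bm}$ and the $m$ increments of the block. Let $\mu$ be the product of Lebesgue measure and the law of these increments, and let $L=\#\{b:X_{bm}\in[0,1]\}$.

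For a centred random walk with step variance $\varsigma^2$ and bounded step density, the number of visits to $[0,1]$ up to time $k$, divided by $\sqrt k$, tends in law to $|\mathcal N(0,1)|/\varsigma$ (Kallianpur and Robbins, 1954). Hence, under both conditions,

$$mL/\ell\ \text{ converges in law to an a.s. positive limit, whose law does not depend on the tuning.}\tag{A.3}$$

Write $x_j,y_j,\Pi,M$ for the covariates and matrices of a generic block, and define
$$\Gamma(u,v)=\mu(\mathbf u^\top M\mathbf v),\qquad G_b(\tau)=M_b\big(\gamma(\tau+D_{b,j})\big)_{j\le m},\qquad \mathbf r_b=M_b\boldsymbol\gamma_b=G_b(T_{bm}).$$

**LEMMA A.1.** *Let $d_1\ge1$ and $1\le t<t'$. The densities of $X_t$, $(X_t,Y_t)$, $(X_t,X_{t'})$ and $(X_t,Y_t,X_{t'},Y_{t'})$ are at most $C_0\lambda_t$. For every $\sigma(T)$-measurable $F$ with values in $[0,1]$,*
$$\mathbb E\big[F\,\mathbf 1\{|X_t-x|\le h\}\big]\le C_0h\,(\lambda_t\mathbb EF+e^{-ct}).\tag{A.4}$$
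*Under [D2], the density $q_k$ of $X_k$ satisfies $|q_k(x+z)-q_k(x)|\le C_0(1+|z|)/k$.*

**LEMMA A.2.** *Let $F_n$ be nonrandom functions of a block with values in Euclidean spaces, vanishing unless some $x_j$ lies in $I$. Then*
$$\Big\|\sum_bF_n(\omega_b)-L\,\mu(F_n)\Big\|=O_{\mathbb P}\Big(\big(\ell\log n\;\mu(\|F_n\|^2)\big)^{1/2}\Big).$$

**LEMMA A.3.** *For $u\in L^2(B)$, we have $\mu(|\mathbf u|^2;\text{kept})\le C\|u\|_2^2$. We also have $\Gamma(u,u)\ge c\|u\|_2^2$, provided $\int_Bu=0$ when $d_1\ge1$. There is a function $a$, with $c\le a\le C$ and continuous on the interior of $I$, such that for $v=v(x)$,*
$$\Big|\Gamma(v,u_1+u_2)-\int_Iavu_1\Big|\le C\|v\|_1(\|u_1\|_1+\|u_2\|_1).\tag{A.5}$$

**LEMMA A.4.** *Let $d_1\ge1$. Then $|G_b|\le C$, and for every smooth compactly supported $\psi$,*
$$\Big|\int G_b(\tau)\psi(\tau)\,d\tau\Big|\le C\sum_{|\alpha|=4\delta}\|\partial^\alpha\psi\|_1.\tag{A.6}$$

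**LEMMA A.5.** *Let $d_1\geq1$. There are nonrandom numbers $w_j\geq0$ with $\sum_jw_j\le C\log n$ such that, on $\Omega_n$,*
$$\big\|\mathbb E[\mathbf r_b\mathbf r_{b'}^\top\mid\mathcal X]\big\|\le w_{b'-b},\qquad b<b'.\tag{A.7}$$
*For any $d_1\geq0$ and any nonrandom $v\in L^2(B)$, the sum $\Xi(v)=\sum_b\mathbf v_b^\top(\mathbf r_b+M_b\boldsymbol\varepsilon_b)$ satisfies*
$$\mathbb E[\mathbf 1_{\Omega_n}\Xi(v)^2]\le C\ell\,(\|v\|_2^2+\|v\|_1^2\log n).\tag{A.8}$$

PROOF OF LEMMA A.1. Under [D1], everything follows from (b) by successive conditioning.

Under [D2], let $N=\sum_{i\le t}\chi_i$. If $N\ge1$, the conditional density of $X_t$ given $(X',T,\chi)$ is a translate of a univariate $\varphi^{*N}$. By (A.2) and the inequality $\|\psi\|_\infty\le\|\psi'\|_1$, this density is bounded by $C_0N^{-1/2}$ and its derivative by $C_0/N$. The event $N=0$ contributes a sub-density bounded by $C_0(1-p_0)^{t-1}$, because $\Delta X_1$ has a bounded density. Finally, $\mathbb P(N<p_0t/2)\le e^{-ct}$. These facts give all the claims about one time. The claim about pairs follows from the independence of the increments. ∎

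PROOF OF LEMMA A.2. Put $A^2=\mu(\|F_n\|^2)$.

Under [D1], we use Berbee's lemma (Berbee, 1979): a variable can be replaced by a copy independent of a given $\sigma$-field, the two differing with probability equal to their $\beta$-coefficient. Apply it recursively within each residue class of $b$ modulo $k=\lceil C\log n\rceil$, with $C$ large. With probability tending to one, the centred sum then coincides with a sum of $k$ sums of i.i.d. centred terms. The second moment of the latter is at most $knA^2$.

Under [D2], write $x_0$ for the starting point of the block, and let $F'=F_n-\mathbf 1_{[0,1]}(x_0)\mu(F_n)$. Let $H(x_0)$ be the mean of $F'$ over the increments, so that $\int H=0$. Since $\Delta X$ has finite variance, $\mu((1+|x_0|)^2;\text{ some }x_j\in I)$ is finite. The Cauchy–Schwarz inequality therefore gives
$$\mu(\|F'\|^2)\le CA^2,\qquad\int(1+|z|)\|H(z)\|\,dz\le CA .$$

The terms $F'(\omega_b)-H(X_{bm})$ are martingale differences, with total second moment at most $C\ell A^2$. The same bound holds for $\sum_b\mathbb E\|H(X_{bm})\|^2$. By Lemma A.1,
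$$\|\mathbb EH(x+X_k)\|=\Big\|\int H(z)\big(q_k(z-x)-q_k(-x)\big)dz\Big\|\le CA/k .$$
Thus $|\mathbb E\langle H(X_t),H(X_{t+k})\rangle|\le C\lambda_tA^2/k$. Summing over $t$ and $k$ finishes the proof. ∎

PROOF OF LEMMA A.3. For $d_1=0$ the claims are immediate, with $a(x)=\int_{\mathcal D}p^{XY}(x,y)\,dy$. Let $d_1\ge1$, and let $a$ be the density of the measure $E\mapsto\sum_j\mu(M_{jj};x_j\in E)$.

Under [D1], $\mu$ has a continuous positive density on the compact set of kept blocks, and $\Pi$ depends only on the $\Delta T$ coordinates. So $a$ is bounded and continuous.

Under [D2], each $x_j$ has $\mu$-density $1$, and each pair $(x_j,x_{j'})$ has a bounded $\mu$-density. Moreover,
$$a(x)=\sum_{j\le m}\mathbb E\Big[(1-\Pi_{jj})\,\mathbf 1\{|T_i|\le R\text{ and }x+X_i-X_j\in I\text{ for }1\le i\le m\}\Big],\tag{A.9}$$
with $\Pi$ built from $T_1,\dots,T_m$. This is continuous on the interior of $I$ by dominated convergence.

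The first inequality of the lemma follows from these density bounds. So does (A.5): the terms $M_{jj}v(x_j)u_1(x_j)$ give $\int avu_1$, and every other term involves two distinct arguments with a bounded joint density.

For the lower bounds, restrict all displacements to a small cube around $0$. There, $\mathcal V$ consists of polynomials of degree at most $5\delta$, so $\operatorname{tr}(\mathrm{Id}-\Pi)\ge1$. Also, $\mathrm{Id}-\Pi$ annihilates constants. If the $(x_j,y_j)$ are independent and uniform on a box $B'\subset B$, it follows that
$$\mathbb E|M\mathbf u|^2=\operatorname{tr}(M)\operatorname{Var}_{B'}(u).$$
The measure $\mu$ dominates a positive multiple of such a product law, with $B'=B$ under [D1], and with $B'$ any sufficiently short subinterval of $I$ under [D2]. In the second case, cover $I$ by finitely many such intervals with consecutive overlaps. Comparing means on the overlaps gives $\operatorname{Var}_I(u)\le C\sum_{B'}\operatorname{Var}_{B'}(u)$. This proves the lower bound on $\Gamma$, and the same domination gives $a\ge c$. ∎

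PROOF OF LEMMA A.4. Each coordinate of $G_b(\tau)$ is a sum over $S$ of integrals $\int(\gamma_0^S+\gamma_1^S)(\tau_S+z)\,\nu(dz)$. The signed measure $\nu$ is supported in $\{|z|\le R\}$, has total variation at most $\sqrt m$, and annihilates polynomials of degree at most $5\delta$. Taylor's formula gives
$$\int\gamma_1^S(\tau_S+z)\,\nu(dz)=\sum_{|\alpha|=\delta}\frac\delta{\alpha!}\int\!\!\int_0^1(1-\theta)^{\delta-1}z^\alpha\,\partial^\alpha\gamma_1^S(\tau_S+\theta z)\,d\theta\,\nu(dz).$$

Identify $\mathbb R^S$ with a coordinate subspace of $\mathbb R^{d_1}$. Each coordinate of $G_b$ is then a finite sum of terms $\int F(\tau+z)\,\nu'(dz)$ with $|F|\le C$. Here $\nu'$ is supported in $\{|z|\le R\}$, has total variation at most $C$, and annihilates polynomials of degree at most $4\delta$. In particular $|G_b|\le C$.

The integral of such a term against $\psi$ equals $\int F(\tau)\int\psi(\tau-z)\,\nu'(dz)\,d\tau$. Expanding $\psi(\tau-z)$ in $z$, with integral remainder of order $4\delta$, gives (A.6). ∎

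PROOF OF LEMMA A.5. Let $N$ be the number of indices $i\in((b+1)m,b'm]$ with $\chi_i=1$. Condition on $\mathcal X$ and on all $\zeta_i$ outside this interval. Then $\mathbf r_b$ and the function $G_{b'}$ are fixed. If $N\geq1$, the density of $T_{b'm}$ is a translate of $\varphi^{*N}$.

By (A.2) and Lemma A.4, the left side of (A.7) is therefore at most $C(1+N)^{-2\delta}$. On $\Omega_n$, we may take $w_j=C$ when $(j-1)m<C_1\log n$, and $w_j=Cj^{-2}$ otherwise.

The noise is centred and independent of everything else. Hence, for $\mathcal X$-measurable vectors $\mathbf c_b$,
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\Big(\sum_b\mathbf c_b^\top(\mathbf r_b+M_b\boldsymbol\varepsilon_b)\Big)^2\Big]\le C\sum_b\mathbb E|\mathbf c_b|^2+2\sum_{b<b'}w_{b'-b}\,\mathbb E\big[|\mathbf c_b||\mathbf c_{b'}|\big].\tag{A.10}$$
Taking $\mathbf c_b=\mathbf v_b$ and using Lemma A.1 gives (A.8). If $d_1=0$, then $\mathbf r_b=0$ and only the first sum occurs. ∎

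## Appendix B.

This appendix proves Theorem 3.1, starting from a linear expansion. By [B], $h\log^4n\to0$ and $\ell h/\log n\to\infty$. Put $\xi_b(x)=\boldsymbol\kappa_b^\top(\mathbf r_b+M_b\boldsymbol\varepsilon_b)$.

**PROPOSITION B.1.** *Under the assumptions of Theorem 3.1, for $x$ interior to $I$,*
$$\widehat f_n(x)-f(x)=\frac{\sum_b\xi_b(x)}{Lh\,a(x)}+O(h^\delta)+o_{\mathbb P}\big((\ell h)^{-1/2}\big).\tag{B.1}$$
*The remainders are uniform over models in which $\sigma$ and the bounds in [M2] are at most a given constant. Moreover,*
$$\sum_b|M_b\boldsymbol\kappa_b|^2=Lh\,a(x)\|K\|_2^2+o_{\mathbb P}(\ell h).\tag{B.2}$$

PROOF. Formula (B.2) follows from Lemma A.2 and (A.5).

For (B.1), take cellwise Taylor polynomials of $f$ and $g$. Since $\delta\ge\max(1,d_0)$, they give $u^*\in\mathcal U$ such that $e=f+g-u^*$ is bounded by $C/P$ on $B$, and
$$\Lambda_x(u^*)=f(x)+O(h^\delta+1/P).$$
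Note that $1/P=o((\ell h)^{-1/2})$.

Let $\mathcal U_0=\mathcal U$ if $d_1=0$, and $\mathcal U_0=\{u\in\mathcal U:\int_Bu=0\}$ otherwise. In the second case, constants are annihilated by $\Lambda_x$ and by every $M_b$. So we may assume that $\eta=\widehat u-u^*$ belongs to $\mathcal U_0$. With $\widehat\Gamma(u,v)=\sum_b\mathbf u_b^\top M_b\mathbf v_b$, the normal equations are
$$\widehat\Gamma(v,\eta)=\Xi(v)+\widehat\Gamma(v,e),\qquad v\in\mathcal U.\tag{B.3}$$

*Study of $\eta$.* Equip $\mathcal U_0$ with the $L^2(B)$ norm. Its dimension is at most $CP$, and its elements satisfy $\|u\|_\infty^2\le CP\|u\|_2^2$. The bilinear form of one block thus has Hilbert–Schmidt norm at most $CP$. By Lemma A.2,
$$\|\widehat\Gamma-L\Gamma\|_{\mathrm{HS}}=O_{\mathbb P}(P\sqrt{\ell\log n})=o_{\mathbb P}(\ell).$$
By Lemma A.3 and (A.3), with probability tending to one, $\widehat\Gamma(u,u)\ge cL\|u\|_2^2$ on $\mathcal U_0$.

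Summing (A.8) over an orthonormal basis shows that the linear form $\Xi$ has norm $O_{\mathbb P}(\sqrt{\ell P\log n})$. There are $O_{\mathbb P}(\ell)$ kept blocks, so $\widehat\Gamma(e,e)=O_{\mathbb P}(\ell/P^2)$. Taking $v=\eta$ in (B.3) yields $\|\eta\|_2=O_{\mathbb P}(\sqrt{P\log n/\ell}+1/P)$. By the choice of $P$,
$$\sqrt{P\log n}\;\|\eta\|_2=o_{\mathbb P}(1),\qquad\|\eta\|_\infty=o_{\mathbb P}(1).\tag{B.4}$$

*Study of $\Lambda_x$.* Write $k_h=K_h(\cdot-x)$. Let $v^0$ be the $L^2(a\,dz)$ projection of $k_h/a$ onto the piecewise polynomials in the first variable. Then $\int av^0u_1=\int k_hu_1$ for all such $u_1$.

This projection acts cell by cell, and $hP\to\infty$. So $v^0$ is eventually supported in $[x-2h,x+2h]$, with $\|v^0\|_2\le Ch^{-1/2}$ and $\|v^0\|_1\le C$. Since $a$ is continuous at $x$ and $K$ is Lipschitz, $\|v^0-k_h/a(x)\|_2=o(h^{-1/2})$.

Decompose $u\in\mathcal U_0$ so that $\int_Iu_1=0$. Then (A.5) gives $|\Lambda_x(u)-\Gamma(v^0,u)|\le C\|u\|_2$. By the lower bound on $\Gamma$, this difference equals $\Gamma(v^1,u)$ for some $v^1\in\mathcal U_0$ with $\|v^1\|_2\le C$. The nonrandom function $v=v^0+v^1$ therefore satisfies
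$$\Gamma(v,\cdot)=\Lambda_x\ \text{ on }\mathcal U_0,\qquad\|v\|_1\le C,\qquad\|v-k_h/a(x)\|_2=o(h^{-1/2}).\tag{B.5}$$

*The expansion.* By (B.3) and (B.5),
$$L\Lambda_x(\eta)=\Xi(v)+\widehat\Gamma(v,e)-(\widehat\Gamma-L\Gamma)(v,\eta).$$

By (A.8) and (B.5), the first term is $\Xi(k_h)/a(x)+o_{\mathbb P}(\sqrt{\ell/h})$.

The second term satisfies $\mathbb E|\widehat\Gamma(v,e)|\le C\ell\|v\|_1/P=o(\sqrt{\ell/h})$.

For the third, apply Lemma A.2 to the linear form $u\mapsto\mathbf v^\top M\mathbf u$ on $\mathcal U_0$. Its squared norm has $\mu$-integral at most $CP/h$. The third term is thus $O_{\mathbb P}(\sqrt{\ell P\log n/h})\,\|\eta\|_2$, which is $o_{\mathbb P}(\sqrt{\ell/h})$ by (B.4).

Dividing by $L$ proves (B.1). The bounds used involve $f$, $g$, $\gamma$ and the noise only through $\sigma$ and the constants in [M2], which gives the uniformity. ∎

PROOF OF THEOREM 3.1. Part 1 follows from (B.1), (A.3) and (A.8).

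For Part 2, first let $d_1\ge1$. Since $\gamma$ is arbitrary, the normalized variance of $\sum_b\xi_b$ need not converge. We therefore construct a $\sigma$-field given which the relevant terms are independent and almost centred.

*Isolated visits.* Call a time $t$ of some block a *visit* if $|X_t-x_i|\le h$ for some $i$. Let $J=\lceil h^{-1/2}\rceil$, so that $J/\log n\to\infty$. A visit is *isolated* if $t>2J$ and there is no other visit within time $4J$.

By Lemma A.1, the expected number of visits is $O(\ell h)$, and the expected number of non-isolated visits is $O(hJ+\ell h^2J)=o(\ell h)$. Let $\mathcal B$ be the $\mathcal X$-measurable set of blocks containing an isolated visit. Apply (A.10) with $\mathbf c_b=\boldsymbol\kappa_b\mathbf 1\{b\notin\mathcal B\}$. Its right side is $o(\ell h)+O(\ell h^2\log n)$. This, and the same count for the sum of squares, gives
$$\sum_{b\notin\mathcal B}\xi_b(x_i)=o_{\mathbb P}(\sqrt{\ell h}),\qquad\sum_{b\notin\mathcal B}\xi_b(x_i)^2=o_{\mathbb P}(\ell h).\tag{B.6}$$

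*Conditioning.* For large $n$, the time intervals $E_b=(bm-J,\,bm+m+J]$, $b\in\mathcal B$, are disjoint and contained in $[1,2n]$. Let $\mathcal K$ be generated by $\mathcal X$, the $\zeta_j$ outside these intervals, and the sums $\sum_{j\in E_b}\chi_j\zeta_j$ for $b\in\mathcal B$.

Each $T_{bm-J}$, $b\in\mathcal B$, is $\mathcal K$-measurable. Given $\mathcal K$, the triple $(M_b,\mathbf r_b,\boldsymbol\varepsilon_b)$ depends only on $(\zeta_j)_{j\in E_b}$ and $\boldsymbol\varepsilon_b$. These triples are therefore conditionally independent.

*Conditional means.* Let $A^-$ and $A^+$ be the sums of the $\chi_j\zeta_j$ over the $J$ times before and after block $b$. On $\Omega_n$ they have $N^-,N^+\ge p_0J/2$ nonzero terms.

Fix $\mathcal X$ and all the other $\zeta_j$. Then $G_b$ is fixed, and $T_{bm}=\tau_0+A^-$ with $\tau_0$ fixed. The mean of $|\mathbb E[\mathbf r_b\mid A^-+A^+]|$ equals
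$$\int\Big|\int G_b(\tau_0+z)\,\varphi^{*N^-}(z)\,\varphi^{*N^+}(s-z)\,dz\Big|\,ds .$$
By (A.6), Leibniz's rule and (A.2), this is at most $CJ^{-2\delta}\le Ch^\delta$. The conditioning just used is finer than $\mathcal K$, so Jensen's inequality gives
$$\sum_{b\in\mathcal B}\big|\mathbb E[\xi_b(x_i)\mid\mathcal K]\big|=O_{\mathbb P}(\ell h^{1+\delta})=o_{\mathbb P}(\sqrt{\ell h}).\tag{B.7}$$

*Conditional variances.* Put $\Sigma_i=\sum_{b\in\mathcal B}\operatorname{Var}(\xi_b(x_i)\mid\mathcal K)$. We have $|\xi_b|\le C(1+|\boldsymbol\varepsilon_b|)$, with $\boldsymbol\varepsilon_b$ independent of $\mathcal K$, and $|\mathcal B|=O_{\mathbb P}(\ell h)$. Hence $\Sigma_i=O_{\mathbb P}(\ell h)$. The weak law for independent, uniformly integrable variables, together with (B.6) and (B.7), gives
$$\sum_b\xi_b(x_i)^2=\Sigma_i+o_{\mathbb P}(\ell h).\tag{B.8}$$

Also, $\mathbb E[\xi_b^2\mid\mathcal K]\ge\sigma^2\,\mathbb E[|M_b\boldsymbol\kappa_b|^2\mid\mathcal K]$. The same weak law and (B.2) give
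$$\Sigma_i\ge\sigma^2Lh\,a(x_i)\|K\|_2^2-o_{\mathbb P}(\ell h).$$
By (A.3), $\ell h/\Sigma_i=O_{\mathbb P}(1)$.

*Conclusion.* The bound on $|\xi_b|$ now implies Lindeberg's condition given $\mathcal K$, in probability. Each $b\in\mathcal B$ contributes to only one point $x_i$, so the $q$ sums are conditionally independent. With (B.6) and (B.7),
$$\Big(\Sigma_i^{-1/2}\sum_b\xi_b(x_i)\Big)_{i\le q}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,\mathrm{Id}_q).$$

The bracket in (2.2) differs from $\xi_b$ by at most $C(\|\eta\|_\infty+\|e\|_\infty)=o_{\mathbb P}(1)$, and only on kept blocks containing a visit. It may therefore replace $\xi_b$ in (B.8). Part 2 follows from (B.1) and (B.2).

If $d_1=0$, let $\mathcal K$ be generated by the covariates, and let $\mathcal B$ be the set of kept blocks containing a visit. The $\xi_b$ are then conditionally independent and exactly centred, with $\Sigma_i=\sigma^2\sum_b|M_b\boldsymbol\kappa_b|^2$. The last two steps apply unchanged, and (B.2) gives Part 3. ∎

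## Appendix C.

This appendix proves Part 1 of Theorem 4.1. Take $B=[-R,R]^{1+d_0}$, with $R$ large.

Let $p$ be the $\mu$-density of $x_j$. Under [D2], $p=1$. Under [D1], the part of $p$ coming from the event $|(Y_t,\Delta T_t)|\le r$ is continuous and positive by (a). By (b), the rest is at most $C_0\mathbb P(|(Y_t,\Delta T_t)|>r)$. So $p$ has a continuous positive version.

The at most $2m$ times outside the blocks all have $\kappa_t=0$ with probability tending to one. Lemma A.2 thus gives
$$\sum_t\kappa_t=mLh\,p(x)+o_{\mathbb P}(\ell h),\qquad\sum_t\kappa_t^2=mLh\,p(x)\|K\|_2^2+o_{\mathbb P}(\ell h).\tag{C.1}$$

*The dimensions removed.* Set $\vartheta=a(x)/(mp(x))\in(0,1]$. For fixed $m$ and $\rho$,
$$\limsup_{R\to\infty}\,(mp(x)-a(x))\le C_0\,\mathbb E\operatorname{rank}\Pi .\tag{C.2}$$
Under [D2], this follows from (A.9). Under [D1], when $x_j\in I$, we bound $1-M_{jj}$ by $\Pi_{jj}$ plus the indicator that a coordinate other than $x_j$ prevents the block from being kept. We then apply (b) and the continuity of $a$ and $p$.

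Next, $\mathbb E\operatorname{rank}\Pi=o(m)$ for fixed $\rho$. We use the range argument of Kesten, Spitzer and Whitman (see Spitzer, 1964). The rank is at most a constant times the number of visited cubes, summed over $S$. With $Q=[-\rho,\rho]^S$, the visited cubes lie in $\bigcup_{j\le m}(T_j^S+Q)$. Assign each point of this union to the last set containing it. By stationarity of the increments, the expected volume of the union is
$$\sum_{j=1}^m\int_Q\mathbb P\big(T_i^S\notin z-Q\text{ for }1\le i\le m-j\big)\,dz .$$
For $z$ interior to $Q$, the set $z-Q$ is a neighbourhood of $0$. Recurrence therefore makes this sum $o(m)$.

For each $k\ge2$, we can consequently choose a tuning with $\rho=1/k$ and $\vartheta\ge1-1/k$.

*Comparison with the oracle.* For this tuning, (B.1) and (C.1) give
$$\widehat f_n(x)-f(x)-\mathcal O_n(x)=\frac{\vartheta^{-1}\sum_b\boldsymbol\kappa_b^\top\mathbf r_b+\sum_b\boldsymbol\kappa_b^\top(\vartheta^{-1}M_b-\mathrm{Id})\boldsymbol\varepsilon_b}{mLh\,p(x)}+o_{\mathbb P}\big((\ell h)^{-1/2}\big).\tag{C.3}$$
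By (B.2) and (C.1), the second sum has conditional variance, given the covariates, equal to
$$\sigma^2mLh\,p(x)\|K\|_2^2\,(\vartheta^{-1}-1)+o_{\mathbb P}(\ell h).\tag{C.4}$$

For the first sum, use uniform continuity and Taylor's formula on each cube. On any bounded set, every translate of $\gamma$ is uniformly within $\epsilon_k$ of an element of $\mathcal V$, where $\epsilon_k\to0$ depends only on $\gamma$ and $k$. So the $\sigma(T)$-measurable vectors $\bar{\mathbf r}_b=(\mathrm{Id}-\Pi_b)\boldsymbol\gamma_b$ satisfy $|\bar{\mathbf r}_b|^2\le m\epsilon_k^2$. Note that $\mathbf r_b$ equals either $\bar{\mathbf r}_b$ or $0$.

Expand the square of the first sum. By Lemma A.1 and (A.7), the terms with two distinct times contribute $O(\ell h^2\log n)$. For the others, use (A.4) and $\sum_bm\lambda_{bm}\le2\ell$. This yields
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\Big(\sum_b\boldsymbol\kappa_b^\top\mathbf r_b\Big)^2\Big]\le\sum_t\mathbb E[\kappa_t^2\bar r_t^2]+o(\ell h)\le C_0\,\ell h\,\epsilon_k^2+o(\ell h).\tag{C.5}$$

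*The diagonal sequence.* For fixed $k$, the remainders in (C.3)–(C.5) are uniform over the models in which $\sigma$ and the bounds in [M2] are at most $k$. Choose increasing integers $n_k$ such that, for $n\ge n_k$:

* each normalized remainder is at most $1/k$ with probability at least $1-1/k$, uniformly over these models;
* $\mathbb P(\Omega_n)\ge1-1/k$;
* the law of $mL/\ell$ is within Lévy distance $1/k$ of the limit in (A.3).

Use the $k$th tuning for $n_k\le n<n_{k+1}$. Any fixed model belongs to the $k$th class for all large $k$. Since $\vartheta\to1$ and $\epsilon_k\to0$, formulas (C.3)–(C.5) give (4.1). ∎

## Appendix D.

This appendix proves Part 2 of Theorem 4.1. Write $W_t=T_t^S$, and extend its increments to a stationary ergodic sequence indexed by $\mathbb Z$.

*The path has isolated points.* We first check that $\inf_{u\ne0}|W_u|>0$ almost surely. This is a form of the known dichotomy for sums of stationary sequences (Schmidt, 1984).

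Call $t$ an *escape time* if $|W_u-W_t|>r_0$ for all $u>t$. Since $W$ is not recurrent, $0$ is an escape time with positive probability for some $r_0>0$. By ergodicity, escape times then exist almost surely. Their positions are $r_0$-separated, so stationarity gives, for every $r$,
$$\mathbb E\big[\mathbf 1\{0\text{ is an escape time}\}\,\#\{u:|W_u|\le r\}\big]=\mathbb E\,\#\{\text{escape times }t:|W_t|\le r\}<\infty .$$
Hence, almost surely, every bounded set is visited finitely often. Each $W_u$ with $u\ne0$ has a density, and the claim follows.

*A random nuisance function.* Given $\theta>0$, choose $r>0$ such that $\mathbb P(\inf_{u\ne0}|W_u|\le r\sqrt{d_1})\le\theta$. Let $\psi$ be smooth, compactly supported in $(0,1)^S$, and equal to $1$ on a set of measure at least $1-\theta$. Independently of the covariates and the noise, draw a uniform point $U$ of the unit cube and i.i.d. symmetric signs $s_k$. Set
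$$\gamma(\tau)=\sum_{k\in\mathbb Z^S}s_k\,\psi(\tau_S/r-U-k).$$
Every realization is bounded together with each of its derivatives, and the law of $\gamma$ does not depend on $n$.

Call $t\le n$ *good* if one of the bumps equals $1$ at $W_t$, and the cell of that bump contains no other $W_u$ with $1\le u\le n$. Each time fails to be good with probability at most $2\theta$. Applying (A.4) for fixed $U$, we get
$$\mathbb E\sum_{t\text{ not good}}\kappa_t^2\le C_0\,\theta\,\ell h+o(\ell h).$$
Formula (C.1) does not use recurrence. By (C.1) and (A.3), we can fix $\theta$, $c$ and $C$ such that, for large $n$ and with probability at least $3/4$,
$$\sum_{t\text{ good}}\kappa_t^2\ge c\,\ell h,\qquad0<\sum_t\kappa_t\le C\ell h.\tag{D.1}$$

*The oracle error cannot be recovered.* Let $\mathcal G$ be generated by the observations, by $U$, and by the signs of the cells that contain no good time. Since $\varepsilon_t=Z_t-\gamma(T_t)$, the sum $\sum_t\kappa_t\varepsilon_t$ equals a $\mathcal G$-measurable variable minus
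$$V=\sum_{t\text{ good}}\kappa_t\gamma(T_t).$$

Given $\mathcal G$, the values $\gamma(T_t)$ at good times are independent signs with variances $\cosh^{-2}(Z_t/\sigma^2)$. Given the covariates and $U$, the $Z_t$ at good times are i.i.d. By Chebyshev's inequality, there is $c'>0$ such that, with probability at least $1/2$, both (D.1) and $\operatorname{Var}(V\mid\mathcal G)\ge c'\ell h$ hold.

Work on this event, and let $\check f_n$ be any estimator. The inequality $\sqrt{\ell h}\,|\check f_n(x)-\mathcal O_n(x)|\le\theta'$ confines $V$ to a $\mathcal G$-measurable interval of length at most $2C\theta'\sqrt{\ell h}$. The summands of $V$ are bounded. By the Berry–Esseen inequality, this has conditional probability at most $1/2$ when $\theta'$ is small and $n$ is large.

Averaging over $\gamma$, we obtain, for large $n$,
$$\mathbb P\big(\sqrt{\ell h}\,|\check f_n(x)-\mathcal O_n(x)|>\theta'\big)\ge1/4 .$$
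If (4.1) held for every realization of $\gamma$, this probability would tend to $0$ by dominated convergence. So (4.1) fails for some fixed $\gamma$. ∎
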